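# The low-frequency self-energy of Euclidean random matrices at finite density

Claude

*Autonomous unpublished manuscript*

**Abstract.** The self-energy of Laplacian Euclidean random matrices on Poisson points is studied without expanding in the inverse density. The spring function $f\ge0$ is bounded, radially non-increasing and rapidly decaying. Suppose that the dimension is $D\ge3$ and that $\log(1/f(r))=o(r^D)$. We prove that, at every density, the imaginary part of the self-energy integrated over $[0,\lambda]$ is asymptotic, as $\lambda\to0$, to the integral of $-\pi g_{\rm Deb}(\lambda)E(p)[E(p)+\gamma\lambda]$. The relative error tends to zero uniformly over all nonzero momenta $p$. Here $g_{\rm Deb}$ is the Debye density of states, $E$ is the dressed dispersion relation, and $\gamma\ge4/D$ is a constant. In this integrated sense, the result establishes the law $\lambda^{(D-2)/2}p^4+\lambda^{D/2}p^2$ found perturbatively by Grigera et al., and it gives the coefficient of $\lambda^{(D-2)/2}$ exactly at every momentum. Both conditions are necessary for the result to hold at all densities.

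## I. Introduction

Euclidean random matrices (ERM) [1] have entries that depend on the distances between random points. They describe vibrations in glasses and hopping among impurities. Place $N$ particles independently and uniformly, at density $\rho$, in a cube of $\mathbb R^D$. Joining them by springs of stiffness $f$ gives the Laplacian ERM

$$(\mathcal Mg)(x)=\sum_{x'}f(x-x')\,[g(x)-g(x')].\tag{1}$$

Plane waves are described by the resolvent

$$G(p,z)=\lim_{N\to\infty}\frac1N\,\mathbb E\sum_{x,x'}e^{ip\cdot(x'-x)}\Big[\frac1{z-\mathcal M}\Big]_{xx'}=\frac1{z-\epsilon(p)-\Sigma(p,z)},\tag{2}$$

where $\epsilon(p)=\rho[\hat f(0)-\hat f(p)]$. The imaginary part of the self-energy $\Sigma$ accounts for the damping of sound.

Early work on the $1/\rho$ expansion found ${\rm Im}\,\Sigma\propto\lambda^{(D-2)/2}p^2$ [2], and Ganter and Schirmacher later obtained $\lambda^{D/2}p^2$ instead [3]. Grigera, Martin-Mayor, Parisi, Urbani and Verrocchio [4] showed diagrammatically that the first of these terms cancels at each order in $1/\rho$. Their conclusion is that, for small $\lambda$ and $p$,

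$$-{\rm Im}\,\Sigma(p,\lambda+i0^+)=\mathcal B\,\lambda^{(D-2)/2}p^4+\mathcal C\,\lambda^{D/2}\frac{p^2}{c^2}+\dots,\tag{3}$$

with $c$ the speed of sound. Later work on the model uses self-consistent approximations [5,6] or simulations [7]. Two long-time tails with the corresponding exponents had been predicted by the mode-coupling theory of Ernst, Machta, Dorfman and van Beijeren [8]. That theory attributes them to fluctuations of the free volume and of the diffusion coefficient.

The closest rigorous results come from stochastic homogenization. On the lattice there are optimal upper bounds for the relaxation at zero momentum [9,10], and estimates of the averaged operator at zero frequency [11]. On point processes there are qualitative homogenization theorems [12], and optimal corrector bounds on the Poisson percolation cluster [13]. We know of no proof of (3) at any finite density.

Here we prove, for $D\ge3$ and under a sharp condition on the decay of $f$, that

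$$-\tfrac1\pi{\rm Im}\,\Sigma(p,\lambda+i0^+)\simeq g_{\rm Deb}(\lambda)\,E(p)\,[E(p)+\gamma\lambda],\qquad E(p)=\epsilon(p)+\Sigma(p,0^-).\tag{4}$$

The sign $\simeq$ means that the integrals of the two sides over $[0,\lambda]$ are asymptotic as $\lambda\to0$. Equation (4) holds at every density and uniformly in $p\neq0$, including wavelengths shorter than the particle spacing.

The proof computes the response to the addition of one particle. That particle acts as a monopole, whose strength the conservation law fixes to be $E(p)$, and as a dipole of strength $O(p)$. From Gloria, Neukamm and Otto [9] we take the idea of combining a variance inequality with Duhamel's formula to get an estimate that closes on itself. The use of a two-scale expansion inside the variance formula follows the theory of fluctuations in homogenization [14].

Section II defines the model in infinite volume and Sec. III states the results. Section IV bounds the heat kernel, Sec. V treats the added particle, and Sec. VI computes the amplitudes. Section VII deals with the resolvent and with the cases in which (4) fails. A geometric lemma is proved in the Appendix.

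## II. Vibrations on a Poisson cloud

Throughout, $f(x)=f(|x|)\ge0$ is bounded and non-increasing in $|x|$, with $0<\int|x|^nf<\infty$ for all $n\ge0$. We set

$$\beta=\limsup_{r\to\infty}\,r^{-D}\log\frac1{f(r)}\in[0,\infty].\tag{5}$$

For $D\ge3$, Gaussian and exponential springs have $\beta=0$.

We write $\langle x\rangle=1+|x|$ and $\bar p=\min(|p|,1)$, and $S_D$ is the area of the unit sphere. Constants $C$ never depend on $p$ or $t$. The letters $\mathcal X,\mathcal Y$ denote random variables that are at least $1$ and have all moments finite. They may change from line to line and depend on an arbitrarily small exponent $\alpha>0$.

### A. The random walk

Let $\eta$ be a Poisson process of density $\rho$, and let $\xi=\eta\cup\{0\}$ be the cloud seen from a particle. Let $y^*$ be the point of $\xi$ nearest to $y\in\mathbb R^D$, and $R(y)=|y-y^*|$. For all $y$,

$$\#(\xi\cap B(y,1))\le\mathcal X\langle y\rangle^\alpha,\qquad\text{and, if }\beta=0,\quad R(y)+\frac1{f(2R(y)+2)}\le\mathcal X\langle y\rangle^\alpha.\tag{6}$$

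Indeed, $\mathbb P(R(y)>r)\le e^{-\rho S_Dr^D/D}$, so the supremum of each left side over a unit cube has all moments, uniformly in the cube. One then sums a high power over the cubes, with weights.

Let $P_t=e^{-t\mathcal M}$ be the transition kernel of the walk on $\xi$ with jump rates $f$, and put $h_t(x)=P_t(0,x)$. The first bound in (6) gives $|\mathcal M\langle x\rangle^n|\le C\mathcal X\langle x\rangle^{n-1/2}$. By Dynkin's formula and Jensen's inequality, the walk does not explode and

$$\sum_{x'}P_t(x,x')\langle x'\rangle^n\le C\,(\langle x\rangle+\mathcal X^2t^2)^n.\tag{7}$$

In particular, Duhamel's formula is valid for functions of polynomial growth.

### B. Fields

A *field of momentum $p$* is a function $g(x,\zeta)$ of a configuration $\zeta$ and a point $x\in\zeta$ such that $g(x+a,\zeta+a)=e^{ip\cdot a}g(x,\zeta)$. The basic example is $e_p(x)=e^{ip\cdot x}$. Fields of momentum zero are called *stationary*. We put

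$$\|g\|_q=(\mathbb E|g(0,\xi)|^q)^{1/q},\qquad (g,g')=\mathbb E\,\overline{g(0,\xi)}\,g'(0,\xi),\qquad g^+(x)=g(x,\xi\cup\{y\}).$$

In the last expression $y$ is the position of an added particle.

The Mecke formula implies the mass transport identity $\mathbb E\sum_{x\in\xi}T(0,x,\xi)=\mathbb E\sum_{x\in\xi}T(x,0,\xi)$ for translation invariant $T$. Hence $P_t$ contracts every norm $\|\cdot\|_q$ and is self-adjoint for $(\cdot,\cdot)$. Also, for stationary $Z\ge0$, deterministic $\omega\ge0$ and $r>1$,

$$\rho\int\omega(y)\,\mathbb EZ^+(y)\,dy\le\mathbb E\sum_{x\in\xi}\omega(x)Z(x)=\mathbb E\Big[Z(0)\sum_{x\in\xi}\omega(-x)\Big]\le C\big(\|\omega\|_{L^1}+\sup\omega\big)\|Z\|_r.\tag{8}$$

For a function $g$ on $\xi$ and any $y\in\mathbb R^D$, define

$$g^*(y)=g(y^*),\qquad \partial g(y)^2=\sum_{x\in\xi}f(x-y)\,|g(x)-g^*(y)|^2.$$

For a field, let $[g]_r^r=\mathbb E\sum_xf(x)|g(x)-g(0)|^r$. If $2\le q<r<r'$, then

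$$\|\partial g\|_q+\|\mathcal Mg\|_q\le C[g]_r\le C\|g\|_{r'},\qquad [P_tg]_r\le2t^{-1/r}\|g\|_r.\tag{9}$$

The first two inequalities follow from Hölder's inequality and (8). The last holds for $r=2$ by the spectral theorem, since $[g]_2^2=2(g,\mathcal Mg)$. It is trivial for $r=\infty$, and the Riesz–Thorin theorem gives the intermediate values.

### C. The memory function

We take $G(p,z)=(e_p,(z-\mathcal M)^{-1}e_p)$. This is the limit (2), because the finite system seen from a uniformly chosen particle converges locally to $\xi$ and the walk on $\xi$ does not explode.

Let $Q$ be the projection orthogonal to $e_p$, and put

$$b=(\mathcal M-\epsilon(p))e_p,\qquad w_t=e^{-tQ\mathcal MQ}b.$$

Let $\nu_p$ be the spectral measure of $Q\mathcal MQ\ge0$ in the vector $b$. The Schur complement formula gives

$$\Sigma(p,z)=\int\frac{\nu_p(d\lambda)}{z-\lambda},\qquad K(p,t):=\int e^{-t\lambda}\nu_p(d\lambda)=(b,w_t)=\|w_{t/2}\|_2^2.\tag{10}$$

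Thus $\nu_p$ is $-\pi^{-1}{\rm Im}\,\Sigma(p,\lambda+i0^+)\,d\lambda$, understood as a measure, and $K$ is the memory function. We often omit the argument $p$. Since $G(p,-s)<0$ for $s>0$,

$$E_t:=\epsilon-\int_0^tK(s)\,ds\ \searrow\ E(p)\ge0\qquad(t\to\infty).\tag{11}$$

The function $E$ is the dressed dispersion relation of Refs. [5,6].

We have $\dot w_t=-\mathcal Mw_t+K(t)e_p$, that is,

$$w_t=P_tb+\int_0^tK(s)P_{t-s}e_p\,ds.\tag{12}$$

This defines $w_t$ configuration by configuration. Since $\|b\|_q\le C\bar p$ and $tK(t)\le\epsilon\le C\bar p^2$,

$$\|w_t\|_q\le C\bar p,\qquad K(t)\le Ct^{-1/2}\|w_{t/2}\|_2.\tag{13}$$

We shall also use the field

$$U_t=e_p-\int_0^tw_s\,ds,\qquad\text{for which}\quad \mathcal MU_t=w_t+E_te_p,\quad (e_p,U_t)=1.\tag{14}$$

## III. The main result

For a given speed of sound $c$, the Debye density of states is

$$g_{\rm Deb}(\lambda)=\frac{S_D}{2\rho\,(2\pi c)^D}\,\lambda^{(D-2)/2}.\tag{15}$$

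**Theorem 1.** *Let $D\ge3$, $\beta=0$ and $\rho>0$. There are constants $c>0$ and $\gamma\ge4/D$ with the following properties.*

*(i) $C^{-1}\bar p^2\le E(p)\le C\bar p^2$ for all $p$, and $E(p)\sim c^2|p|^2$ as $p\to0$.*

*(ii) As $t\to\infty$, uniformly in $p\ne0$,*

$$K(p,t)=(1+o(1))\,\frac{E(p)}{\rho\,(4\pi c^2t)^{D/2}}\Big[E(p)+\frac{D\gamma}{2t}\Big].\tag{16}$$

*(iii) As $\lambda\to0$, uniformly in $p\ne0$,*

$$\nu_p([0,\lambda])=(1+o(1))\int_0^\lambda g_{\rm Deb}(x)\,E(p)\,[E(p)+\gamma x]\,dx.\tag{17}$$

Equations (31) and (37) below give $c$ and $\gamma$ in terms of the harmonic coordinates of the cloud. Let $p$ and $\lambda$ tend to zero in any ratio. Then (17) is the integrated form of (3), with

$$\mathcal B=\frac{\pi S_D\,c^{4-D}}{2\rho\,(2\pi)^D},\qquad \mathcal C=\gamma\mathcal B\ge\frac4D\,\mathcal B.\tag{18}$$

So $\mathcal B$ is determined by the density and the speed of sound alone.

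At fixed $p$, Ref. [4] writes ${\rm Im}\,\Sigma=\lambda^{(D-2)/2}[g_0(p^2)+\dots]$ and finds $g_0=O(p^4)$ order by order. In the integrated sense, Theorem 1 gives the whole function:

$$g_0(p^2)=-\mathcal B\,c^{-4}\,[\epsilon(p)+\Sigma(p,0^-)]^2 .$$

The terms $\epsilon^2$ and $2\epsilon\Sigma^{(1)}$ in the expansion of this square are those found at one and two loops in [4]. The one-loop vertex is $c^2(p^2-2p\cdot q)$ at small momenta, and its square has angular average $c^4(p^4+4p^2q^2/D)$. Our lower bound on $\gamma$ is therefore the one-loop value.

The next statement concerns the spectral measure $\mu_p$ of $G(p,\cdot)$, which determines the dynamic structure factor. The density of states is usually recovered from $\mu_p$ by letting $p\to\infty$. At low frequency any fixed $p\neq0$ will do.

**Corollary.** *Under the hypotheses of Theorem 1, and for fixed $p\ne0$, both $\mu_p([0,\lambda])$ and the integrated density of states are asymptotic to $\int_0^\lambda g_{\rm Deb}$ as $\lambda\to0$.*

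A Debye spectrum for exponential springs at low density was argued for in [15]. Finally, the hypotheses of Theorem 1 cannot be weakened.

**Theorem 2.** *(a) If $D\le2$, then $\nu_p([0,\lambda])=o(\lambda)$ for every $p$ and $\rho$.*

*(b) If $D\ge3$ and $\rho<\beta D^2/(2S_D)$, then for every $p\ne0$ either $E(p)=0$ or $\limsup_{\lambda\to0}\lambda^{-D/2}\nu_p([0,\lambda])=\infty$.*

Hence *the conclusion of Theorem 1 holds at all densities if and only if $D\ge3$ and $\beta=0$*. For springs of finite range it fails at every density.

In Secs. IV–VI we assume $D\ge3$ and $\beta=0$, and we choose the unit of length so that $\rho=1$.

## IV. The heat kernel

We write $X_t\prec Y_t$ if $\mathbb E|X_t/Y_t|^q\le C_{q,\delta}\langle t\rangle^\delta$ for all $q<\infty$ and $\delta>0$. If moreover $\langle t\rangle^{-C}\le Y_t\prec\langle t\rangle^C$, then Hölder's inequality and interpolation give $\mathbb EX_t^2\le C_\delta\langle t\rangle^\delta\,\mathbb EY_t^2$. The norm $\ell^2$ refers to sums over $\xi$, and the norms $L^s$ to Lebesgue measure on $\mathbb R^D$.

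A family $g_t$ of random functions on $\xi$ is *tame* if $\|\langle x\rangle^2g_t\|_{\ell^2}\prec\langle t\rangle^6$. By (6) and (7), both $h_t$ and $\dot h_t=-\mathcal Mh_t$ are tame. Let $\omega_\ell$ be the uniform probability density on $B(0,\ell)$, and put $S_\ell g(y)=\sum_x\omega_\ell(x-y)g(x)$.

**Lemma 1.** *Let $g_t$ be tame.*

*(a) For $0\le a\le1/2$,*

$$\|\langle y\rangle^ag_t^*\|_{L^2\cap L^\infty}\prec\langle t\rangle^{(D+6)a}\big(\|g_t\|_{\ell^2}+\langle t\rangle^{-D}\big).$$

*The same holds with $\partial g_t$ in place of $g_t^*$ and $g_t$.*

*(b) For deterministic $\ell=\ell(t)$ with $1\le\ell\le\langle t\rangle$,*

$$\|g_t\|_{\ell^2}\prec\|S_\ell g_t\|_{L^2}+\ell^{-1}\|g_t\|_{\ell^2}+\ell\big(\|\partial g_t\|_{\ell^2}+\langle t\rangle^{-D}\big).$$

The proof is in the Appendix. Part (b) plays the role of Nash's inequality [16].

**Lemma 2.** *For $j=0,1$,*

$$\|\mathcal M^jh_t\|_{\ell^2}\prec\langle t\rangle^{-D/4-j},\qquad\|\partial\mathcal M^jh_t\|_{\ell^2}\prec\langle t\rangle^{-D/4-j-1/2}.\tag{19}$$

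*Proof.* For $t\le1$ this follows from (6) and (7). For $t\ge1$, the spectral theorem on $\ell^2$ and the identity $\|\partial g\|^2_{\ell^2}=2\sum\bar g\mathcal Mg$ bound the left sides by $Ct^{-j}\|h_{t/2}\|_{\ell^2}$ and $Ct^{-j-1/2}\|h_{t/2}\|_{\ell^2}$. So it suffices to estimate $\|h_t\|_{\ell^2}$.

Suppose that $\|h_t\|_{\ell^2}\prec\langle t\rangle^{-a}$, as is true for $a=0$. Apply Lemma 1(b) with $\ell=\langle t\rangle^{1/2-\theta}$ and $0<\theta\le1/4$. Since $\sum h_t=1$, we have $\|S_\ell h_t\|_{L^2}\le C\ell^{-D/2}$, so

$$\|h_t\|_{\ell^2}\prec\langle t\rangle^{-D/4+\theta D/2}+\langle t\rangle^{-a-\theta}.$$

Finitely many iterations remove the second term, and $\theta$ is arbitrarily small. ∎

For a random function $u$ on $\mathbb R^D$, let $N_q(u)$ be the $L^q(\mathbb P)$ norm of $\|u\|_{L^2}+\|u\|_{L^q}$. Let $Z\ge0$ be stationary, and let $a=(D+1)/q\le1/2$. By Hölder's inequality,

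$$\|uZ^+\|_{L^2}+\|uZ^+\|_{L^q}\le2\,\|\langle y\rangle^au\|_{L^2\cap L^\infty}\,\|\langle y\rangle^{-a}Z^+(y)\|_{L^q}.\tag{20}$$

For $q<q'<r$, Jensen's inequality and (8) bound the $L^{q'}(\mathbb P)$ norm of the last factor by $C\|Z\|_r$. We combine this with Lemmas 1(a) and 2. For each $\delta>0$ there is $q_0(\delta)\geq4$ such that, for $r>q\ge q_0$ and $j=0,1$,

$$\begin{aligned}N_q\big((\mathcal M^jh_\tau)^*\,Z^+\big)&\le C\langle\tau\rangle^{-D/4-j+\delta}\|Z\|_r,\\ N_q\big(\partial(\mathcal M^jh_\tau)\,Z^+\big)&\le C\langle\tau\rangle^{-D/4-j-1/2+\delta}\|Z\|_r.\end{aligned}\tag{21}$$

## V. Adding one particle

### A. Variance formulae

For a functional $W(\eta)$ put $\Delta_yW=W(\eta\cup\{y\})-W(\eta)$. Let $\mathcal F_y$ be generated by the particles of $\eta$ whose first coordinate is less than $y_1$. Last and Penrose [17, Theorem 1.5] prove that, for square integrable $W$,

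$${\rm Var}\,W=\int\mathbb E\,\big|\mathbb E[\Delta_yW\mid\mathcal F_y]\big|^2dy\le\int\mathbb E|\Delta_yW|^2dy.\tag{22}$$

As in [9], this extends to higher moments. If $q\ge4$, $W\in L^q(\mathbb P)$ and $\mathbb EW=0$, then

$$\|W\|_q\le CN_q(\Delta W).\tag{23}$$

To see this, apply the inequality in (22) to $|W|^{q/2}$. With $N_q=N_q(\Delta W)$, it gives

$$\|W\|_q^q\le\|W\|_{q/2}^q+C\|W\|_q^{q-2}N_q^2+CN_q^q.$$

Then use $\|W\|_{q/2}\le\frac12\|W\|_q+C\|W\|_2$, the bound $\|W\|_2\le N_q$, and Young's inequality.

We apply these formulae to $W_t=w_t(0,\xi)$. It has mean zero because $w_t\perp e_p$, and its variance is $K(2t)$.

### B. The monopole and the dipole

For $h$ defined on $\xi$ and $g$ defined on $\xi\cup\{y\}$, put

$$\Gamma_y(h,g)=\sum_{x\in\xi}f(x-y)\,[h(x)-h^*(y)]\,[g(x)-g(y)].$$

If $g$ is a field, then $|\Gamma_y(h,g^+)|\le\partial h(y)\,(\partial g)^+(y)$.

**Lemma 3.** *Let $0<\delta\le1/10$, $q\ge q_0(\delta)$, $q<r\le2q$ and $\sigma=1/(32q)$. For $t\ge16$,*

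$$\Delta_yW_t=\Gamma_y(h_t,U^+_{t/2})-E_{t/2}\,h_t^*(y)\,e_p(y)+\mathcal R_t(y),\tag{24}$$

*where, with $m=\sup_{t/8\le s\le t}\|w_s\|_r$,*

$$N_q(\mathcal R_t)\le Ct^{-\sigma}m+Ct^{-D/4-1+\delta}\int_0^t\langle s\rangle^{1/2}\|w_s\|_r\,ds.\tag{25}$$

*Proof.* On $\xi$, the difference $w^+-w$ solves the heat equation with source $-f(x-y)[w_s^+(x)-w_s^+(y)]$ and initial value $f(x-y)[e_p(x)-e_p(y)]$. In Duhamel's formula we write $h(x)=h^*(y)+[h(x)-h^*(y)]$. With all functions evaluated at $y$, this gives

$$\Delta_yW_t=\Gamma_y(h_t,e_p)-h_t^*\,(\mathcal Me_p)^+-\int_0^t\Big[\Gamma_y(h_{t-s},w_s^+)-h^*_{t-s}\,(\mathcal Mw_s)^+\Big]ds.$$

Now $\mathcal Me_p=w_0+\epsilon e_p$ and $\mathcal Mw_s=K(s)e_p-\dot w_s$. Put $S=t^{2\sigma}$ and integrate the term containing $\dot w_s$ by parts on $[0,t-S]$. The boundary term at $s=0$ cancels $-h_t^*w_0^+$. We obtain (24) with $\mathcal R_t=\mathcal R'+\mathcal R''$, where

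$$\mathcal R'=\int_0^{t/2}\Big[\Gamma_y(h_t-h_{t-s},w_s^+)-K(s)(h_t^*-h^*_{t-s})e_p-\dot h^*_{t-s}w_s^+\Big]ds,$$

$$\begin{aligned}\mathcal R''={}&-\int_{t/2}^t\Gamma_y(h_{t-s},w_s^+)\,ds+\int_{t/2}^{t-S}\Big[K(s)h^*_{t-s}e_p-\dot h^*_{t-s}w_s^+\Big]ds\\&-h_S^*w^+_{t-S}+\int_{t-S}^th^*_{t-s}(\mathcal Mw_s)^+ds.\end{aligned}$$

Write $h_t-h_{t-s}=\int_{t-s}^t\dot h_\tau\,d\tau$. By (21) and (9),

$$N_q(\mathcal R')\le Ct^{-D/4-1+\delta}\int_0^{t/2}\big[(1+st^{-1/2})\|w_s\|_r+sK(s)\big]ds.$$

By (13), this is bounded by the second term of (25).

For $\mathcal R''$ we need a gain in the gradient of $w_s$. By (13), $K(s)\le Ct^{-1/2}m$ for $s\ge t/4$. For $s\in[t/2,t]$ and $L=t^{1/4}$, the equation for $w$ gives

$$w_s=P_Lw_{s-L}+\int_0^LK(s-\tau)P_\tau e_p\,d\tau.$$

The integral is bounded in supremum norm by $Ct^{-1/4}m$. Hence (9) yields

$$\|\partial w_s\|_{r'}+\|\mathcal Mw_s\|_{r'}\le C\big(t^{-1/(4r)}+t^{-1/4}\big)m\le Ct^{-4\sigma}m\qquad(q<r'<r).\tag{26}$$

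We now apply (21) to the five terms of $\mathcal R''$, using $D\ge3$. In order, they are bounded by $Cm$ times

$$t^{-4\sigma},\qquad t^{-1/4+\delta},\qquad S^{-3/4+\delta},\qquad S^{-3/4+\delta},\qquad St^{-4\sigma}.$$

Each of these is at most $t^{-\sigma}$. ∎

### C. The decay rate

**Proposition 4.** *For all $q<\infty$ and $\delta>0$, uniformly in $p$,*

$$\|w_t\|_q\le C\langle t\rangle^\delta\Lambda(t),\qquad\Lambda(t)=\langle t\rangle^{-D/4}\big[E(p)+\bar p\,\langle t\rangle^{-1/2}\big].\tag{27}$$

*Proof.* We may take $p\ne0$, and $\delta,q,\sigma$ as in Lemma 3, so that $\delta+\sigma<1/4$. Fix $T\ge16$, and define $\Lambda_T$ like $\Lambda$ with $E_T$ in place of $E$. The quantity

$$B=\sup_{t\le T}\frac{\|w_t\|_q}{\langle t\rangle^\delta\Lambda_T(t)}$$

is finite. Let $\theta=\sigma/D$ and $1/r=(1-\theta)/q+\theta/(2q)$. We interpolate with the bound $\|w_s\|_{2q}\le C\bar p\le C\langle s\rangle^D\Lambda_T(s)$ and get

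$$\|w_s\|_r\le CB^{1-\theta}\langle s\rangle^{\delta+\sigma}\Lambda_T(s)\qquad(s\le T).$$

Let $16\le t\le T$. Since $D\geq3$, this bound and (13) imply

$$\int_0^t\|w_s\|_r\,ds\le CB^{1-\theta}\big(\bar p+E_Tt^{1/2}\big),\qquad E_{t/2}-E_T=\int_{t/2}^TK\le CB^{1-\theta}\big(E_T+\bar pt^{-1/2}\big).$$

Inserted in (25), it also gives $N_q(\mathcal R_t)\le CB^{1-\theta}t^\delta\Lambda_T(t)$. By (21), the first two terms of (24) have $N_q$ norm at most

$$Ct^{-D/4+\delta}\Big[t^{-1/2}\Big(\bar p+\int_0^t\|w_s\|_r\,ds\Big)+E_{t/2}\Big]\le C(1+B^{1-\theta})\,t^\delta\Lambda_T(t).$$

Use (23) for $t\ge16$ and (13) for $t\le16$. We find $B\le C+CB^{1-\theta}$, so $B$ is bounded independently of $T$ and $p$. Now let $T\to\infty$. ∎

In particular, $K(t)\le C\bar p^2\langle t\rangle^{-4/3}$ and $0\le E_t-E\le C\bar p^2\langle t\rangle^{-1/3}$.

## VI. The amplitudes

### A. The dispersion relation

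Let $\mathfrak b(x)=\sum_{x'}f(x-x')(x-x')$ and $v_t=P_t\mathfrak b$. These are stationary vector fields. In every norm $\|\cdot\|_q$ we have $b=ie_p\,p\cdot\mathfrak b+O(|p|^2)$. Use $|e_p(x)-1|\le|p||x|$ and (7) in (12) to obtain

$$\|w_t-ie_p\,p\cdot v_t\|_q\le C|p|^2\langle t\rangle^2.\tag{28}$$

Dividing by $|p|$ and letting $p\to0$, we deduce from (27) that $\|v_t\|_q\le C\langle t\rangle^{-6/5}$.

The corrector $\phi=-\int_0^\infty v_t\,dt$ therefore has all moments. By (8), $|\phi(x)|\le\mathcal Y\langle x\rangle^\alpha$ on $\xi$, and by the Mecke formula the same holds on $\eta$. The coordinates $\Phi(x)=x+\phi(x)$ are harmonic: $\mathcal M\Phi=0$.

Let $|p|\le1$ and $t\ge1$. In (14), use (28) for $s\le t^{1/9}$ and the decay of $w_s$ and $v_s$ for larger $s$. The result is

$$\|U_t-e_p(1+ip\cdot\phi)\|_q\le C\big(|p|\,t^{-1/45}+|p|^2t^{1/3}\big).\tag{29}$$

Since $E_t=\epsilon+(b,U_t-e_p)$, it follows that

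$$|E_t(p)-c^2|p|^2|\le C\big(|p|^2t^{-1/45}+|p|^3t^{1/3}\big),\tag{30}$$

where

$$c^2=\tfrac12\int f(x)\,x_1^2\,dx+\mathbb E[\mathfrak b_1\phi_1]=\tfrac12\,\mathbb E\sum_{x\in\xi}f(x)\,[\Phi_1(x)-\Phi_1(0)]^2.\tag{31}$$

We have used isotropy and, in the second equality, mass transport and $\mathcal M\phi=-\mathfrak b$. If $c$ were zero, $\Phi_1$ would be constant because $f>0$. That would contradict the sublinear growth of $\phi$, so $c>0$. Taking $t=1/|p|$ in (30) shows that $E(p)\sim c^2|p|^2$.

To finish the proof of Theorem 1(i), we show that $E$ is continuous, has a positive limit at infinity, and vanishes only at $p=0$.

As $s\to0$, the continuous functions

$$-1/G(p,-s)=s+E(p)+\int_0^\infty(1-e^{-st})K(p,t)\,dt$$

converge uniformly to $E(p)$. Hence $E$ is continuous.

Next, $-G(p,-s)$ is the Laplace transform of $\mathbb E\sum_xh_t(x)e^{ip\cdot x}$. The terms with $x\ne0$ form the Fourier transform of an integrable function, so they vanish as $|p|\to\infty$. Thus $1/E(p)\to\int_0^\infty\mathbb Eh_t(0)\,dt$. This integral is finite by (19), since $h_t(0)=\|h_{t/2}\|_{\ell^2}^2$.

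Finally, suppose that $E(p)=0$ for some $p\ne0$. Then $\int_0^\infty\|w_t\|_q\,dt<\infty$ by (27), so $U_t$ converges to a field $U$ with $\mathcal MU=0$ and $\mathbb EU(0)=1$. This field has $[U]_2=0$, so it is constant on $\xi$. Mass transport gives

$$\mathbb E\Big[U(0)\sum_x\omega_\ell(x)\Big]=\mathbb E\sum_x\omega_\ell(x)e^{-ip\cdot x}U(x)=\mathbb E\Big[U(0)\sum_x\omega_\ell(x)e^{-ip\cdot x}\Big].$$

As $\ell\to\infty$, the left side tends to $1$ and the right side to $0$. This contradiction proves (i).

### B. The heat kernel at long times

From now on $t\ge1$, and $\kappa$ denotes a positive exponent that may decrease from line to line. Define

$$\bar h_t(y)=(4\pi c^2t)^{-D/2}e^{-|y|^2/4c^2t},\qquad a_t(x)=\bar h_t(x)+\phi(x)\cdot\nabla\bar h_t(x)\quad(x\in\xi).$$

Both families are tame. Let $\Theta_t(y)=t^{-D/2}(1+|y|/\sqrt t)^{-D}$, whose $L^2$ norm is $Ct^{-D/4}$. For $x\in\xi$ and $y\in\mathbb R^D$, Taylor's formula gives

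$$|a_t(x)-\bar h_t(y)-\nabla\bar h_t(y)\cdot(\Phi(x)-y)|\le Ct^{-1}\Theta_t(y)\langle x-y\rangle^{D+2}(1+|\phi(x)|).$$

Put

$$\varrho_t(y)^2=\sum_xf(x-y)\,\big|a_t(x)-a_t^*(y)-\nabla\bar h_t(y)\cdot(\Phi(x)-\Phi^*(y))\big|^2.$$

Then, by (6),

$$\varrho_t(y)+t^{-1/2}|a_t^*(y)-\bar h_t(y)|\le\mathcal Y\langle y\rangle^\alpha t^{-1}\Theta_t(y).\tag{32}$$

**Lemma 5.** *There is $\kappa>0$ such that*

$$\mathbb E\|h_t-a_t\|_{\ell^2}^2+t\,\mathbb E\|\partial(h_t-a_t)\|_{\ell^2}^2\le Ct^{-D/2-\kappa}.\tag{33}$$

*Proof.* Let $\psi(x)$ be $e^{-x}$ or $xe^{-x}$, and put $u=1+|k|\sqrt t$. We first show that, for all $k\in\mathbb R^D$,

$$\big\|[\psi(t\mathcal M)-\psi(tc^2|k|^2)]\,e_k\big\|_2\le Cu^{1/3}t^{-1/540}.\tag{34}$$

Take $U_t$ at momentum $k$, with $|k|\le1$. As $\psi$ is bounded and Lipschitz on $[0,\infty)$, the left side is at most $C\|U_t-e_k\|_2+Ct\|(\mathcal M-c^2|k|^2)U_t\|_2$. By (14),

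$$(\mathcal M-c^2|k|^2)U_t=w_t+(E_t-c^2|k|^2)e_k-c^2|k|^2(U_t-e_k).$$

By (27), $\|U_t-e_k\|_2+t\|w_t\|_2\le Cu^2t^{-1/2}$. Together with (30), this bounds the left side of (34) by $Cu^4t^{-1/45}$. That bound is trivial for $|k|>1$. The left side is also at most $2$, so (34) follows.

The Fourier transform of $S_\ell h_t$ is $\hat\omega_\ell(k)\,P_te_k(0)$, and $|\hat\omega_\ell(k)|\le C\langle\ell k\rangle^{-(D+1)/2}$. For $1\le\ell\le\sqrt t$, Plancherel's theorem and (34) give

$$\mathbb E\|S_\ell h_t-\omega_\ell*\bar h_t\|_{L^2}^2\le C\ell^{-D}(\sqrt t/\ell)^{2/3}t^{-1/270}.$$

The variance formula for Poisson sums gives $\mathbb E\|S_\ell\bar h_t-\omega_\ell*\bar h_t\|^2_{L^2}\le C\ell^{-D}t^{-D/2}$.

Apply Lemma 1(b) to $g_t=h_t-\bar h_t$, with $\ell=t^{1/2-\theta}$ and $\theta$ small. Since $\|g_t\|_{\ell^2}+t^{1/2}\|\partial g_t\|_{\ell^2}\prec t^{-D/4}$, we obtain $\mathbb E\|h_t-\bar h_t\|_{\ell^2}^2\le Ct^{-D/2-\kappa}$. Also $\|a_t-\bar h_t\|_{\ell^2}\prec t^{-D/4-1/2}$. This bounds the first term of (33).

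For the second term we use

$$\tfrac12\|\partial(h_t-a_t)\|_{\ell^2}^2=\sum_x(h_t-2a_t)\,\mathcal Mh_t+\tfrac12\|\partial a_t\|_{\ell^2}^2.$$

We compute the expectation up to errors $O(t^{-D/2-1-\kappa})$. By (19) and the bounds just proved, $h_t-2a_t$ may be replaced by $-\bar h_t$. By (34),

$$\mathbb E\sum_x\bar h_t\,\mathcal Mh_t=\int\frac{dk}{(2\pi)^D}\,e^{-tc^2|k|^2}(e_k,\mathcal MP_te_k)=c^2\|\nabla\bar h_t\|_{L^2}^2+O(t^{-D/2-1-\kappa}).$$

Let $Z(x)=\sum_{x'}f(x-x')[\Phi(x')-\Phi(x)]^{\otimes2}$. This is a stationary matrix field, with mean $2c^2I$ by (31). By (32), $\|\partial a_t\|_{\ell^2}^2$ may be replaced by $\sum_x\nabla\bar h_t\cdot Z\,\nabla\bar h_t$. By mass transport, the expectation of this sum is

$$\mathbb E\ {\rm tr}\Big[Z(0)\sum_x\nabla\bar h_t(x)^{\otimes2}\Big].$$

The last sum differs from the corresponding integral by $O(t^{-3D/4-1})$ in $L^2(\mathbb P)$. So $\frac12\mathbb E\|\partial a_t\|_{\ell^2}^2$ also equals $c^2\|\nabla\bar h_t\|_{L^2}^2$ up to the allowed error, and the two leading terms cancel. ∎

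### C. The long-time tail

By isotropy we take $p$ along the positive first axis. Define the polarizability of a particle added at the origin by

$$A(\eta)=\sum_{x\in\eta}f(x)\,\Phi(x,\eta)\,[\Phi_1(x,\xi)-\Phi_1(0,\xi)]\in\mathbb R^D.\tag{35}$$

It has all moments. Since $\Phi^+$ is harmonic at $y$, we have $\Gamma_y(\Phi,\Phi_1^+)=A(\xi-y)$. We claim that

$$\Delta_yW_t=e_p(y)\big[i\bar p\,\nabla\bar h_t(y)\cdot A(\eta-y)-E(p)\,\bar h_t(y)\big]+o(\Lambda(t))\tag{36}$$

in $L^2(\mathbb P\otimes dy)$ as $t\to\infty$, uniformly in $p\ne0$. We start from (24) and make four replacements, recalling that $\bar p^2\le CE(p)$.

1. By (25) and (27), $\mathcal R_t=O(t^{-\kappa}\Lambda)$. Replacing $E_{t/2}$ by $E$ costs no more, by (21) and the bound $E_{t/2}-E\le CEt^{-1/3}$.

2. Consider the stationary field defined by
$$Z(x)^2=\sum_{x'}f(x-x')\,\big|U_{t/2}(x')-U_{t/2}(x)-i\bar p\,e_p(x)[\Phi_1(x')-\Phi_1(x)]\big|^2 .$$
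It satisfies $\|Z\|_r\le C(\bar pt^{-1/45}+\bar p^2t^{1/3})$ for every $r$. This follows from (29) and Taylor's formula if $|p|\le1$, and from (27) if $|p|>1$. By (21), we may replace $\Gamma_y(h_t,U^+_{t/2})$ by $i\bar p\,e_p(y)\Gamma_y(h_t,\Phi_1^+)$ at a cost $O(t^{-\kappa}\Lambda)$.

3. Lemma 1(a) and (20), with $q$ arbitrarily large, give
$$\|\Gamma_y(h_t-a_t,\Phi_1^+)\|_{L^2}\prec\|\partial(h_t-a_t)\|_{\ell^2}+t^{-D},\qquad\|h_t^*-a_t^*\|_{L^2}\prec\|h_t-a_t\|_{\ell^2}+t^{-D}.$$
So Lemma 5 allows us to replace $h_t$ by $a_t$. Then (32) and (20) replace $a_t^*$ by $\bar h_t$, and $\Gamma_y(a_t,\Phi_1^+)$ by $\nabla\bar h_t(y)\cdot A(\xi-y)$. The cost is again $O(t^{-\kappa}\Lambda)$.

4. It remains to remove the particle at the origin. By stationarity, $\mathbb E|A(\xi-y)-A(\eta-y)|^2=\mathbb E|\Delta_{-y}A|^2$. For a unit cube $\square$ and any functional $Y$, the Mecke formula gives $\int_\square\mathbb E|\Delta_yY|^2dy\le C\|Y\|_4^2$. If $Y$ depends only on a bounded region, this integral vanishes for distant cubes, and such functionals are dense in $L^4(\mathbb P)$. Hence $\int_\square\mathbb E|\Delta_yA|^2dy\to0$ as $\square$ goes to infinity. Since $|\nabla\bar h_t|\le Ct^{-1/2}\Theta_t$, the cost is $o(\bar pt^{-D/4-1/2})$.

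This proves (36). Now set

$$\gamma=\frac1{Dc^4}\,\mathbb E\,\big|\mathbb E[A\mid\mathcal F_0]\big|^2.\tag{37}$$

Before using (36) we show that $\gamma\ge4/D$. It is enough to prove that $\mathbb EA_1\ge2c^2$. For $x\in\eta$ put

$$j(x)=f(x)[\Phi_1(x,\xi)-\Phi_1(0,\xi)],\qquad\chi(x)=\Phi_1(x,\xi)-\Phi_1(x,\eta).$$

Since $\sum j=0$,

$$A_1=\sum_{x\in\eta}f(x)[\Phi_1(x,\xi)-\Phi_1(0,\xi)]^2-\sum_{x\in\eta}j(x)\chi(x).$$

The first sum has mean $2c^2$. For the second, define $j^s$ and $\chi^s$ in the same way from $\phi^s=-\int_0^\infty e^{-st}v_t\,dt$, which solves $(s+\mathcal M)\phi^s=-\mathfrak b$. Subtracting this equation on $\eta$ from the one on $\xi$ gives $(s+\mathcal M)\chi^s=-j^s$ on $\eta$. As $\chi^s$ has polynomial growth, $\chi^s=-\int_0^\infty e^{-st}P_tj^s\,dt$, with $P_t$ the kernel on $\eta$. This kernel is positive semidefinite, so $\sum j^s\chi^s\le0$. Since $\phi^s\to\phi$ in every $\|\cdot\|_q$ as $s\to0$, we get $\sum j\chi\le0$, as required.

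We now insert (36) in the identity (22). Conditional expectation contracts $L^2(\mathbb P\otimes dy)$. The bracket in (36) has one real and one imaginary term, so there is no cross term. Also

$$\int\bar h_t^2=(8\pi c^2t)^{-D/2},\qquad\int\nabla\bar h_t\otimes\nabla\bar h_t=\frac{I}{4c^2t}\,(8\pi c^2t)^{-D/2}.$$

The resulting main term is comparable to $\Lambda(t)^2$. Therefore, uniformly in $p\neq0$,

$$K(2t)=(1+o(1))\,(8\pi c^2t)^{-D/2}\Big[E^2+\frac{D\gamma\,c^2\bar p^2}{4t}\Big].$$

Here $c^2\bar p^2$ can be replaced by $E$. For $|p|\le t^{-1/4}$ their ratio tends to one. For $|p|>t^{-1/4}$, both $\bar p^2/t$ and $E/t$ are $O(t^{-1/2}E^2)$. Restoring the density gives Theorem 1(ii).

For (iii), take any sequences $p_n\ne0$ and $\lambda_n\to0$, and write $e_n=E(p_n)$. Along a subsequence, $e_n/(e_n+\lambda_n)$ converges to some $a\in[0,1]$. Consider the measures

$$\frac{\nu_{p_n}(\lambda_n\,dx)}{\lambda_n^{D/2}\,e_n(e_n+\lambda_n)}.$$

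By (16), their Laplace transforms converge to that of $g_{\rm Deb}(x)[a+(1-a)\gamma x]\,dx$. The continuity theorem for Laplace transforms [18, Sec. XIII.1] implies that their masses on $[0,1]$ converge to the mass of the limit, which is positive. This is (17) along the subsequence. As the sequences were arbitrary, (17) holds uniformly, and Theorem 1 is proved. ∎

## VII. The resolvent, and the failure of the law

### A. A renewal equation

In this section $\rho$ is general and $p\ne0$ is fixed. Let $F(t)=(e_p,P_te_p)$ be the Laplace transform of $\mu_p$. Equation (2) is equivalent to

$$F(t)=e^{-\epsilon t}+(k*F)(t),\qquad k=e^{-\epsilon\,\cdot}*K,\qquad m:=\int_0^\infty k=1-\frac E\epsilon.\tag{38}$$

We use a standard argument for defective renewal equations [19]. Suppose that $E>0$, so that $\int F=1/E$, and that $K=O(t^{-D/2})$. Put $X(t)=t^{D/2}F(t)$. Splitting the convolution at $\delta t$ gives

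$$X(t)\le C_\delta+m(1-\delta)^{-D/2}\sup_{s\le t}X(s).$$

Taking $\delta$ small shows that $X$ is bounded.

Suppose further that $t^{D/2}K(t)\to a$. Split the convolution at $t/2$ and use dominated convergence. This gives $\limsup X\le m\limsup X+a/(\epsilon E)$, and the reverse inequality for $\liminf X$. Hence $X\to a/E^2$.

*Proof of the Corollary.* By (16) and the last statement, $F(t)\sim\rho^{-1}(4\pi c^2t)^{-D/2}$. The Laplace transform of the density of states is $\mathbb Eh_t(0)=\mathbb E\|h_{t/2}\|_{\ell^2}^2$, and by Lemma 5 it has the same asymptotics. Karamata's Tauberian theorem [18, Sec. XIII.5] gives both claims. ∎

### B. Proof of Theorem 2

By (11), $\int\lambda^{-1}\nu_p(d\lambda)\le\epsilon(p)$ in every dimension. Hence $\nu_p([0,\lambda])=o(\lambda)$, which proves (a).

For (b), suppose that $E(p)>0$ and $\nu_p([0,\lambda])=O(\lambda^{D/2})$. Then $K=O(t^{-D/2})$, and so $F=O(t^{-D/2})$. We show that isolated particles contradict this.

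Choose $\beta'<\beta$ with $\rho S_D/(D\beta')<D/2$. Since $f$ is monotone and decays faster than any power, $\int_{|x|>r}f\le C_\delta f(r)^{1-\delta}$ for every $\delta\in(0,1)$. Thus there are arbitrarily large $r$ such that

$$\rho\int_{|x|>r}f\le\frac1{8t},\qquad t:=e^{\beta'r^D}.$$

The ball $B(0,r)$ contains no point of $\eta$ with probability $e^{-\rho S_Dr^D/D}$. Given this event, Markov's inequality shows that $\sum_{x\in\eta}f(x)\le1/(4t)$ with probability at least $1/2$. In that case the walk stays at the origin until time $t$ with probability at least $3/4$, so $|P_te_p(0)|\ge1/2$. Therefore

$$F(2t)=\mathbb E|P_te_p(0)|^2\ge\tfrac18\,t^{-\rho S_D/(D\beta')}$$

for arbitrarily large $t$, a contradiction. ∎

## VIII. Conclusions

For $D\ge3$ and $\beta=0$, the low-frequency part of the self-energy is determined, at all densities and momenta, by the dressed dispersion relation and one further constant. Equation (24) explains the cancellation found in [4]. A term $\lambda^{(D-2)/2}p^2$ would require a monopole of order $p$. The conservation law instead sums all contributions to the monopole into $E(p)$, which is of order $p^2$. When $\beta>0$, isolated particles destroy the law at low density.

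Our statements concern the measure $\nu_p$. They determine its mass on every window $[\lambda,a\lambda]$ with $a>1$ fixed. We do not prove that $\nu_p$ has a density, nor do we resolve the shape of the Brillouin peak. The proof uses the positivity of the heat kernel, so it does not cover matrix-valued springs.

## Appendix: Proof of Lemma 1

Let $g$ be a function on $\xi$ and put $o_g(y)=\sup_{|y'-y|\le1}|g^*(y')-g^*(y)|$. Recall that $\alpha>0$ is arbitrarily small. We absorb constant multiples of $\alpha$ into $\alpha$.

*Weighted bounds.* By (6), $\langle y\rangle$ and $\langle y^*\rangle$ are comparable up to a factor $\mathcal Y$, and the Voronoi cell of $x\in\xi$ has radius at most $\mathcal Y\langle x\rangle^\alpha$. Hence, for $0\le a\le1$,

$$\|\langle y\rangle^ag^*\|_{L^2\cap L^\infty}\le\mathcal Y\,\|\langle x\rangle^{a+\alpha}g\|_{\ell^2}.\tag{A1}$$

If $|y'-y|\le1$, then $|y'^*-y^*|\le2R(y)+2$. So $o_g(y)\le f(2R(y)+2)^{-1/2}\,\partial g(y^*)$. By (6) and (A1),

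$$\|\langle y\rangle^ao_g\|_{L^2\cap L^\infty}\le\mathcal Y\,\|\langle x\rangle^{a+\alpha}\partial g\|_{\ell^2}.\tag{A2}$$

For a radially non-increasing weight $\omega\geq0$, define $\partial_\omega g$ like $\partial g$, with $\omega$ in place of $f$. Let $x\in\xi$, $u\in B(x-y,1)$ and $n=\lceil|u|\rceil$. Following the segment from $y$ to $y+u$ gives

$$|g(x)-g^*(y)|\le\sum_{j=0}^no_g(y+ju/n).$$

Square this, average over $u$, and sum over $x$ using (6):

$$\partial_\omega g(y)^2\le\mathcal Y\int\omega\big((|u|-1)_+\big)\,\langle u\rangle\,\langle y+u\rangle^\alpha\sum_{j=0}^no_g(y+ju/n)^2\,du.$$

We integrate over $y$, or take the supremum, using $\langle y+u'\rangle\le\langle y\rangle\langle u'\rangle$ to shift the weights. For $\omega=f$ and for $\omega=\omega_\ell$, respectively, (A2) then gives

$$\begin{aligned}\|\langle y\rangle^a\partial g\|_{L^2\cap L^\infty}&\le\mathcal Y\,\|\langle x\rangle^{a+\alpha}\partial g\|_{\ell^2},\\ \|\langle y\rangle^\alpha\partial_{\omega_\ell}g\|_{L^2}&\le\mathcal Y\,\ell^{1+3\alpha}\|\langle x\rangle^{3\alpha}\partial g\|_{\ell^2}.\end{aligned}\tag{A3}$$

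*Part (a).* Let $g_t$ be tame. By (6), $\|\langle x\rangle\partial g_t\|_{\ell^2}\le\mathcal Y\|\langle x\rangle^2g_t\|_{\ell^2}\prec\langle t\rangle^6$. For $u=g_t$ or $u=\partial g_t$, and $0\le a\le1$, Hölder's inequality gives

$$\|\langle x\rangle^au\|_{\ell^2}\le\|u\|_{\ell^2}^{1-a}\|\langle x\rangle u\|_{\ell^2}^a\prec\langle t\rangle^{(D+6)a}\big(\|u\|_{\ell^2}+\langle t\rangle^{-D}\big).\tag{A4}$$

Together with (A1) and (A3), this proves (a).

*Part (b).* Let $n_\ell=S_\ell1$. For $y$ in a unit cube centred at $z$, the number of particles in $B(y,\ell)$ lies between the numbers in $B(z,(\ell\pm\sqrt D)_+)$. These differ from $|B(0,\ell)|$ by $O(\ell^{D-1})$ in every $L^q(\mathbb P)$. As in (6), it follows that

$$|n_\ell(y)-1|\le\mathcal Y\ell^{-1}\langle y\rangle^\alpha,$$

with the moments of $\mathcal Y$ bounded uniformly in $\ell\ge1$. By the Cauchy–Schwarz inequality,

$$|g^*|\le|S_\ell g|+|n_\ell-1|\,|g^*|+n_\ell^{1/2}\,\partial_{\omega_\ell}g.$$

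Moreover, $|g(x)|\le|g^*(y)|+o_g(y)$ for $y\in B(x,1)$, so (6) gives $\|\langle x\rangle^{-\alpha}g\|_{\ell^2}\le\mathcal Y(\|g^*\|_{L^2}+\|o_g\|_{L^2})$. Combining these bounds with (A1)–(A3), we find

$$\|\langle x\rangle^{-\alpha}g\|_{\ell^2}\le\mathcal Y\Big(\|S_\ell g\|_{L^2}+\ell^{-1}\|\langle x\rangle^\alpha g\|_{\ell^2}+\ell^{1+\alpha}\|\langle x\rangle^\alpha\partial g\|_{\ell^2}\Big).$$

The weights on the right are removed by (A4). For the weight on the left, use

$$\|g_t\|_{\ell^2}\le L^\alpha\|\langle x\rangle^{-\alpha}g_t\|_{\ell^2}+L^{-1}\|\langle x\rangle g_t\|_{\ell^2},\qquad L=\langle t\rangle^{D+6}.$$

Since $\alpha$ is arbitrarily small, (b) follows. ∎
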